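\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Inference with Adaptive Binary Partitions:\\
Testing and Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Wong showed that a posterior on binary partitions of the
$p$-dimensional cube concentrates at the rate $n^{-r/(2r+1)}$, up to
logarithms and without knowledge of $r$, when $I$ cells approximate the
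density with Hellinger error of order $I^{-r}$. We ask whether the easier task
of testing uniformity admits a faster rate, and whether the adaptation extends
to confidence sets. For densities with $I\ge20$ cells and small $\epsilon$,
testing at $L_1$ or Hellinger distance $\epsilon$ takes order
$I\log p/\epsilon^2$ observations as soon as $p\ge128\log_2I$. This many
suffice to estimate the whole density. For $p\le(\log_2I)/400$ we determine
the $L_1$ sample size up to absolute constants, and it is polynomially
smaller. On the class with approximation error at most $AI^{-r}$, in fixed
dimension, the Hellinger testing rate is $n^{-r/(2r+1)}$ for $r\ge1/2$ and
$\{(\log n)^{(p-1)/2}/n\}^{2r/(6r+1)}$ for $r<1/2$. In no dimension can an
honest Hellinger confidence set adapt between two of these classes.
\end{abstract}

\noindent\textbf{MSC:} Primary 62G10, 62G15; secondary 62G20.\\
\textbf{Keywords:} adaptive partitioning, minimax testing, confidence sets,
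decision tree distributions.

\section{Introduction}

This paper concerns the inference that can be drawn about a density which is
well approximated on binary partitions. Such a partition is built by
repeatedly halving a cell along a coordinate. The cuts can follow the data, so
the resulting histograms remain usable in dimensions where a regular grid is
not. They underlie Bayesian methods for density estimation \cite{LJW} and for
testing \cite{MW}.

Liu and Wong \cite{LW1,LW2} measured the complexity of a density by the rate
$I^{-r}$ at which partitions with $I$ cells approximate it in Hellinger
distance; see also \cite{LLW}. In \cite{LW2} they obtained the posterior
concentration rate $n^{-r/(2r+1)}$, up to logarithms. The exponent does not
involve the dimension $p$, and the posterior adapts to $r$. One of their
motivations is the inference, such as testing, that can follow once a density
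estimate is available.

Classical smoothness classes suggest two improvements of this result. On those
classes a hypothesis can be tested at a polynomially faster rate than the
density can be estimated \cite{IS}. As a consequence, honest $L_2$ confidence
balls can adapt to the smoothness within a factor of two \cite{RV,BN}.
Question 1: on the Liu--Wong classes, how much can the rate be improved if we
only have to decide whether the density is uniform? Question 2: can the
adaptive estimate be accompanied by an adaptive confidence set?

Our main result (Theorem \ref{thm:high}) gives two situations in which the
answer to Question 1 is that nothing is gained. Against densities with $I$
cells at a small Hellinger distance $\epsilon$, testing takes as many
observations as estimation if $p\ge128\log_2I$ or if $\epsilon^2\le1/I$. The
first statement also holds in $L_1$. There the order $\log I$ of the critical
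dimension is sharp, by Theorem \ref{thm:low}. For the approximation classes it
follows that the testing and estimation rates agree if $r\ge1/2$, or if
$p\ge128\log_2n$, provided $\log p=o(n)$. For fixed $p$ and $r<1/2$ testing is
faster, and we find its rate including the logarithm (Theorem
\ref{thm:rates}). The answer to Question 2 is negative for every pair of
approximation exponents and every dimension (Theorem \ref{thm:conf}).
Throughout, the classes are defined by an upper bound on the approximation
error only.

We next describe earlier work. Testing uniformity at $L_1$ distance $\epsilon$
takes order $\sqrt I/\epsilon^2$ observations on $I$ known cells of equal
volume \cite{Pan}, and also on $I$ unknown intervals \cite{DKN}. The closest
paper is that of Diakonikolas, Kane and Peebles \cite{DKP}. For histograms on
$I$ arbitrary boxes they gave an identity test using
$O(\sqrt I\,\epsilon^{-2}2^{p/2}\log^{2.5p}(I/\epsilon))$ observations. Using
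checkerboards with random aspect ratios, they also showed that a factor
$(\log I/p)^{\Omega(p)}$ is needed when $\log I$ is large compared with
$p\ge2$. Bun, Desai and Ferreira Pinto \cite{BDF} give upper bounds for
decision tree densities in high dimension through the VC dimension of trees.
We know of no earlier lower bound of order $I$ in $L_1$, and Theorem
\ref{thm:high} gives the exact order $I\log p$. That spatial inhomogeneity
slows down testing is known from Besov classes in white noise \cite{LS}; our
results for small $\epsilon$ are a Hellinger counterpart. The tools we borrow
are credited where they are used.

Section \ref{sec:main} states and discusses the results. Section
\ref{sec:upper} constructs the tests, and Section \ref{sec:lower} constructs
alternatives that cannot be detected. Section \ref{sec:proofs} puts the two
together.

\section{Main results on testing and confidence sets}\label{sec:main}

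We observe $Y_1,\dots,Y_n$, independent with density $f$ on $\Omega=[0,1)^p$.
The uniform density is written $1$, the volume of a set $Q$ is $|Q|$, and
$P_f(Q)=\int_Qf$. The Hellinger distance $\rho(f,g)=\|\sqrt f-\sqrt g\|_2$
satisfies $\rho^2\le\|f-g\|_1\le2\rho$. Unless we say otherwise, the constants
$c,C$ and those implied by $\lesssim$ and $\asymp$ are absolute.

\subsection{Binary partitions and approximation classes}

A binary partition is obtained from $\{\Omega\}$ by repeatedly cutting one
cell at the midpoint of one coordinate. Its cells are dyadic boxes, and a box
of volume $2^{-t}$ has \emph{depth} $t$. Let $\Theta_I$ be the set of
densities that are constant on the cells of a binary partition with at most
$I$ cells. Put $e_I(f)=\inf_{g\in\Theta_I}\rho(f,g)$. For a fixed $A>0$ define
\[
\F_r=\Big\{f:\ e_I(f)\le AI^{-r}\text{ for all }I\ge1,\ \int f^2\le2\Big\}.
\]
This is a ball in the class of \cite{LW1}. Our upper bounds do not use the
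moment condition. In \cite{LW2} it is also assumed that
$e_I(f)\ge A_1I^{-r}$ for some $A_1>0$. We do not impose this, and our lower
bounds are not claimed for a class in which $A_1$ is known.

\subsection{Sample size for testing}

A set $\mathcal A$ of densities is \emph{detectable} with $n$ observations if
some test $\phi$ has
\[
\E_1\phi+\sup_{f\in\mathcal A}\E_f(1-\phi)\le1/3 .
\]
Let $n_\rho(I,p,\epsilon)$ be the least $n$ for which
$\{f\in\Theta_I:\rho(f,1)\ge\epsilon\}$ is detectable. Define
$n_1(I,p,\epsilon)$ in the same way with the $L_1$ distance. For comparison,
order $I\log(2p)/\epsilon^2$ observations suffice to estimate any
$f\in\Theta_I$ within $\epsilon$ in either distance (Lemma \ref{lem:est}).

\begin{theorem}\label{thm:high}
There is an absolute constant $\epsilon_0>0$ such that the following hold for
$I\ge20$ and $0<\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(a)] If $p\ge128\log_2I$, then
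$n_1(I,p,\epsilon)\asymp n_\rho(I,p,\epsilon)\asymp I\log p/\epsilon^2$.
\item[(b)] If $\epsilon^2\le1/I$, then
$n_\rho(I,p,\epsilon)\asymp I\log(2p)/\epsilon^2$ for every $p\ge1$.
\end{itemize}
\end{theorem}

In low dimension the answer involves the number of tensor Haar functions of
total level $L\ge1$,
\begin{equation}\label{eq:N}
N_p(L)=\sum_{k=1}^p\binom pk\binom{L-1}{k-1}2^{L-k}.
\end{equation}
For fixed $p$ this is of order $2^LL^{p-1}$.

\begin{theorem}\label{thm:low}
Let $400p\le\log_2I$ and $0<\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(a)] $n_1(I,p,\epsilon)\asymp
N_p(\lceil\log_2I\rceil)^{1/2}/\epsilon^2\lesssim I^{0.8}/\epsilon^2$.
\item[(b)] If $\epsilon^2\ge1/I$ and
$N=N_p(\lceil\log_2(I/\epsilon^2)\rceil)$, then
\[
\min\{\sqrt N,\,2^{-p}I\}\ \lesssim\ \epsilon^2n_\rho(I,p,\epsilon)\
\lesssim\ \min\{\sqrt N,\,I\log(2p)\}.
\]
\end{itemize}
\end{theorem}

The lower bounds in both theorems use only densities with values in
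$[1/2,3/2]$. The upper bounds hold on all of $\Theta_I$.

\subsection{Testing rates and confidence sets}

Let $\delta_n(r)$ be the infimum of the $\epsilon$ for which
$\{f\in\F_r:\rho(f,1)\ge\epsilon\}$ is detectable with $n$ observations.

\begin{theorem}\label{thm:rates}
Fix $r,A>0$ and let $n\to\infty$.
\begin{itemize}
\item[(a)] Let $p=p_n$ satisfy $\log p=o(n)$. If $r\ge1/2$, or if
$p\ge128\log_2n$, then, with constants depending on $r$ and $A$,
\[
\delta_n(r)\asymp\inf_{\tilde f}\sup_{f\in\F_r}\E_f\rho(\tilde f,f)
\asymp\Big(\frac{\log(2p)}n\Big)^{r/(2r+1)}.
\]
\item[(b)] If $p$ is fixed and $r<1/2$, then, with constants depending on
$r$, $A$ and $p$,
\[
\delta_n(r)\asymp\Big(\frac{(\log n)^{(p-1)/2}}n\Big)^{2r/(6r+1)}.
\]
\end{itemize}
\end{theorem}

A confidence set $\mathcal C_n$ is \emph{honest} over $\F_r$ if
$\PP_f(f\in\mathcal C_n)\ge0.9$ for all $f\in\F_r$. Its diameter is measured
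in $\rho$, and the events concerning it are assumed measurable.

\begin{theorem}\label{thm:conf}
Fix $r,A>0$. Let $\mathcal C_n$ be honest over $\F_r$, in any dimension.
\begin{itemize}
\item[(a)] $\PP_1\{\operatorname{diam}\mathcal C_n\ge\delta_n(r)/2\}\ge1/8$.
\item[(b)] Let $s>r$ and
\[
\gamma(r,s)=\frac{r(4s+1)}{(4r+1)(2s+1)},\qquad\text{so that}\quad
\gamma(r,s)<\frac s{2s+1}.
\]
For every $\gamma>\gamma(r,s)$ and all large $n$,
$\ \sup_{f\in\F_s}\PP_f\{\operatorname{diam}\mathcal C_n\ge n^{-\gamma}\}\ge1/2$.
\end{itemize}
\end{theorem}

The testing lower bounds come from perturbing the uniform density on a random
partition whose cells choose their cuts independently. We must bound an
exponential moment of the inner product of two such perturbations. A lemma on
branching processes reduces this to first moments, conditional on each
possible cell. When $p$ is only a multiple of $\log I$, independent signs on
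the cells do not meet these conditions, because too much of their energy lies
in interactions of low order. We remove those interactions below every node of
the tree. This takes at most half of the degrees of freedom.

\subsection{Discussion}

\subsubsection{Comparison to posterior concentration}
For fixed $p$ and $r\ge1/2$, the rate of \cite{LW2} can be improved only by
its logarithm, even if the goal is reduced to testing uniformity. In the cases
of Theorem \ref{thm:rates}(a), an honest confidence set must have the
worst-case size even at the uniform density, with probability at least $1/8$.
For every $r<s$, a confidence set that is honest over $\F_r$ misses the rate
$n^{-s/(2s+1)}$ on $\F_s$ by a power of $n$. In particular, credible balls
that shrink at this rate uniformly on $\F_s$ cannot be made honest over $\F_r$
by inflating them by a power of $\log n$.

\subsubsection{Comparison to tests for histograms}
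Theorem \ref{thm:high}(a) shows that the advantage of testing over estimation
found in \cite{DKP} disappears in logarithmic dimension. The same holds for
the two-sample problem on $\Theta_I$, which contains uniformity testing and is
solved by estimation. For fixed $p$, Theorem \ref{thm:low}(a) gives the order
$\sqrt I(\log I)^{(p-1)/2}/\epsilon^2$. The idea behind the lower bound in
this special case is that of \cite{DKP}; we add the matching test and
constants that do not depend on $p$. Their lower bound is stated with the
power $p-1$ of the logarithm. For the uniform null hypothesis and densities
bounded by $2$, Remark \ref{rem:boxes} shows that the power cannot exceed
$(p-1)/2$, even on arbitrary boxes.

\subsubsection{What is left open}
The constants $128$ and $400$ have not been optimized, and we do not determine
$n_1$ between the two thresholds. We also do not claim that $\gamma(r,s)$ is
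the best exponent in Theorem \ref{thm:conf}(b). For $r\ge1/2$, part (a) gives
a stronger bound.

\section{Upper bounds on the sample size}\label{sec:upper}

We use two tests. The first estimates the density, and the second estimates a
sum of squared Haar coefficients. Let $\bar f$ be obtained by averaging $f$
over the cells of a partition, and let the density $g$ be constant on these
cells. Averaging does not increase $\rho$, so $\rho(\bar f,g)\le\rho(f,g)$ and
\begin{equation}\label{eq:avg}
\rho(f,\bar f)\le2\rho(f,g).
\end{equation}
The first lemma is a standard application of selection by testing.

\begin{lemma}\label{lem:est}
For $n\ge2$ there is an estimator $\tilde f$ such that
$\E_f\rho^2(\tilde f,f)\lesssim e_I(f)^2+I\log(2p)/n$ for every density $f$.
\end{lemma}

\begin{proof}
There are at most $(4p)^I$ binary partitions with at most $I$ cells. Compute
the histogram on each from $m=\lfloor n/2\rfloor$ observations. Its expected
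squared Hellinger distance to $\bar f$ is at most its expected chi-square
distance, which is at most $I/m$. We now use a result of Birg\'e \cite{Bir}:
given densities $g_1,\dots,g_K$ and $m$ observations from any $f$, one can
select one of them with squared Hellinger risk at most
$C\{\min_k\rho^2(f,g_k)+\log(2K)/m\}$. Apply it to the histograms with the
remaining observations, and use \eqref{eq:avg}.
\end{proof}

For $j\in\{0,1,\dots\}^p$ let $|j|=\sum_lj_l$, and let $k(j)$ be the number of
nonzero entries. Let $H_j$ be the set of products
$\psi(y)=\prod_l\psi_l(y^l)$ of the following form. If $j_l=0$, then
$\psi_l=1$. Otherwise $\psi_l$ equals $1$ and $-1$ on the left and right
halves of a dyadic interval of length $2^{1-j_l}$, and vanishes elsewhere. All
these functions are orthogonal. The set $H_j$ has $2^{|j|-k(j)}$ elements, and
their supports tile $\Omega$. Summing over $|j|=L$ gives \eqref{eq:N}. We will
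use
\begin{equation}\label{eq:growth}
N_p(L+1)\ge2N_p(L),\qquad N_p(L+1)\le\tfrac94N_p(L)\ \text{ if }L\ge9p,
\qquad N_p(L)\le3^L2^p.
\end{equation}
The first two bounds follow termwise from \eqref{eq:N}. For the third, put
$z=1/3$ in $1+\sum_LN_p(L)z^L=\{(1-z)/(1-2z)\}^p$.

Write $\hat f(\psi)=\int f\psi/\|\psi\|_2$ and
$\mathcal E_L(f)=\sum_{1\le|j|\le L}\sum_{\psi\in H_j}\hat f(\psi)^2$. The
indicator of a dyadic box of depth at most $L$ lies in the span of the $H_j$
with $|j|\le L$. Hence, if the sets $E_i$ are disjoint and each is a disjoint
union of such boxes, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\mathcal E_L(f)\ge\sum_i\frac{(P_f(E_i)-|E_i|)^2}{|E_i|}.
\end{equation}

The usual quadratic test \cite{IS} needs a bound on $f$ to control its
variance. We avoid this by also testing whether that variance is large.

\begin{lemma}\label{lem:quad}
Let $\kappa_1,\dots,\kappa_L>0$, $\theta>0$ and
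$V=\sum_\ell\kappa_\ell^2N_p(\ell)$. The set of densities with
$\sum_{1\le|j|\le L}\kappa_{|j|}\sum_{\psi\in H_j}\hat f(\psi)^2\ge\theta$ is
detectable if $n\ge C(\sqrt V/\theta+\sqrt{N_p(L)})$.
\end{lemma}

\begin{proof}
Let $G$ be a bounded positive semidefinite kernel. Let $U_G$ be the average of
$G(Y_i,Y_{i'})$ over $i\ne i'$, and put $a_G=\E_fG(Y_1,Y_2)$ and
$b_G=\E_fG(Y_1,Y_2)^2$. As an operator on $L_2(P_f)$, the kernel satisfies
$\|G1\|^2\le\|G\|_{\rm op}\ip{1}{G1}\le\sqrt{b_G}\,a_G$. The variance formula
for $U$-statistics therefore gives
\begin{equation}\label{eq:var}
\operatorname{Var}_fU_G\le4a_G\sqrt{b_G}/n+4b_G/n^2.
\end{equation}
So if $\sqrt{b_G}/(na_G)$ is below a small absolute constant, then
$|U_G-a_G|<a_G/2$ with probability at least $0.9$.

Let $K(x,y)=\sum_{1\le|j|\le L}\kappa_{|j|}\sum_{\psi\in H_j}
\psi(x)\psi(y)/\|\psi\|_2^2$. Both $K$ and its pointwise square $K^2$ are
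positive semidefinite. Reject if $U_K\ge\theta/2$ or $U_{K^2}\ge2V$.

The diagonal of $K$ is the constant $\sum_\ell\kappa_\ell N_p(\ell)$. By
Cauchy--Schwarz and \eqref{eq:growth}, $K^2\le2N_p(L)V$ everywhere. Hence
$b_{K^2}\le2N_p(L)a_{K^2}^2$ whenever $a_{K^2}\ge V$, and then $U_{K^2}$
concentrates as above.

Under the uniform density, $a_K=0$ and $a_{K^2}=b_K=V$. For large $C$, each
rejection event then has probability at most $0.1$. Under an alternative with
$a_{K^2}\ge4V$, the second event has probability at least $0.9$. Under any
other alternative, $b_K<4V$ and $a_K\ge\theta$, so the first event has
probability at least $0.9$.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $0<\epsilon\le1$.
\begin{itemize}
\item[(a)] If $2^L\ge32I/\epsilon^2$, then
$\{f:\rho(f,1)\ge\epsilon,\ e_I(f)<\epsilon/4\}$ is detectable for
$n\ge C\sqrt{N_p(L)}/\epsilon^2$.
\item[(b)] If $D=\lceil\log_2I\rceil\ge9p$, then
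$n_1(I,p,\epsilon)\lesssim\sqrt{N_p(D)}/\epsilon^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:avg}, some binary partition with at most $I$ cells has
$\rho^2(\bar f,1)\ge\epsilon^2/4$. Suppose that its cells of depth at most $L$
contribute at least $\epsilon^2/8$ to this integral. Then
$\mathcal E_L(f)\ge\epsilon^2/8$, by \eqref{eq:bessel} and
$(\sqrt x-1)^2\le(x-1)^2$. Otherwise the union $E$ of the deeper cells has
$P_f(E)+|E|\ge\epsilon^2/8$. This set is the disjoint union of their ancestors
of depth $L$, so $|E|\le I2^{-L}\le\epsilon^2/32$. Now \eqref{eq:bessel} gives
$\mathcal E_L(f)\ge(\epsilon^2/16)^2/(\epsilon^2/32)=\epsilon^2/8$ again.
Apply Lemma \ref{lem:quad} with all $\kappa_\ell=1$.

(b) Let $m^*=\lceil\log_2(4/\epsilon)\rceil$, and stop the partition of $f$ at
depth $D+m^*$. The cells created by stopping have total volume at most
$\epsilon/4$. On any cell, $\int_Q|f-1|\le\big|P_f(Q)-|Q|\big|+2|Q|$. Hence
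$\sum_Q\big|P_f(Q)-|Q|\big|\ge\epsilon/2$ on the stopped partition.

Let $x_0$ be the part of this sum coming from depths at most $D$, and let
$x_m$, $m\ge1$, be the part from depth $D+m$. The cells counted in $x_m$ have
total volume at most $2^{-m}$. So $\mathcal E_{D+m}(f)\ge2^mx_m^2$ by
\eqref{eq:bessel} and Cauchy--Schwarz, and
\[
\sum_{m=0}^{m^*}(3/5)^m\mathcal E_{D+m}(f)\ge\sum_m(6/5)^mx_m^2
\ge\tfrac16\Big(\sum_mx_m\Big)^2\ge\epsilon^2/24.
\]
The left side has the form required in Lemma \ref{lem:quad}. By the triangle
inequality and \eqref{eq:growth}, its weights satisfy
$\sqrt V\le\sum_m(3/5)^m\sqrt{2N_p(D+m)}\le10\sqrt{2N_p(D)}$. Also
$\sqrt{N_p(D+m^*)}\le(3/2)^{m^*}\sqrt{N_p(D)}\lesssim\sqrt{N_p(D)}/\epsilon$.
\end{proof}

\begin{remark}\label{rem:boxes}
Let $f\le2$ be a histogram on $I$ arbitrary axis-parallel boxes, with
$\|f-1\|_1\ge\epsilon$. The boxes of volume below $\epsilon/(2I)$ contribute
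at most $\epsilon/2$. Each other box contains a dyadic box with at least
$4^{-p}$ of its volume. The second paragraph of the proof of (b) applies to
these disjoint dyadic boxes, with $4^{-p}\epsilon$ in place of $\epsilon$. So
the bound in (b) holds for such $f$ with an extra factor $16^p$.
\end{remark}

\section{Lower bounds on the sample size}\label{sec:lower}

We first reduce the problem to conditional first moments (Lemmas \ref{lem:chi}
and \ref{lem:branch}). We then give one construction for each regime (Lemmas
\ref{lem:many}, \ref{lem:thin} and \ref{lem:few}). Lemma \ref{lem:moments} is
a separate construction for confidence sets.

\subsection{Two general lemmas}

\begin{definition}
Let $\G=-\G$ be a set of functions $g$ on $\Omega$ with $|g|\le1$ and
$\int g=0$. It is \emph{$\tau$-hidden} if there is a random function $h$, with
the same law as $-h$, such that $\PP(h\in\G)\ge1/2$ and
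$\E e^{\tau\ip hg}\le3/2$ for every $g\in\G$.
\end{definition}

The next lemma is a form of Ingster's second moment method \cite{IS}.

\begin{lemma}\label{lem:chi}
If $\G$ is $\tau$-hidden, $0<a\le1/2$ and $na^2\le\tau$, then
$\{1+ag:g\in\G\}$ is not detectable with $n$ observations.
\end{lemma}

\begin{proof}
Let $h_1,h_2$ be independent copies of $h$ conditioned on $\G$. Consider the
law of a sample from the random density $1+ah_1$. By symmetry, its chi-square
divergence from the law of a uniform sample is
\[
\E(1+a^2\ip{h_1}{h_2})^n-1\le\E\cosh(\tau\ip{h_1}{h_2})-1
\le2\sup_{g\in\G}\E\{\cosh(\tau\ip hg)-1\}\le1.
\]
So the total variation distance is at most $1/2$, and the two error
probabilities of any test sum to at least $1/2$.
\end{proof}

A \emph{cutting process} of depth $d$ starts from $\Omega$. Each retained box
of depth less than $d$ is halved along a random coordinate, and one or both
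halves are retained. The law of this step depends only on the box, and
different boxes evolve independently. Boxes of depth $d$ are \emph{terminal}.

Give each possible terminal box $B$ a fixed score $x(B)\ge0$. Let $X$ be the
total score of the retained ones, and let $X_Q$ be the part coming from
descendants of $Q$. Put $\mu(Q)=\E(X_Q\mid Q\text{ retained})$, and let
$\mu_t$ be its maximum over the possible boxes of depth $t$. The following is
a branching version of Khas'minskii's lemma \cite{Kha}. Exponential moments of
the overlap of random paths are used for detection problems in \cite{ACHZ}.

\begin{lemma}\label{lem:branch}
If $\sum_{t=0}^d\mu_t\le1/4$, then $\E e^X\le3/2$.
\end{lemma}

\begin{proof}
Put $G(Q)=\E(e^{X_Q}\mid Q\text{ retained})-1$ and
$c_t=(1+\mu_d)\prod_{i=t+1}^d(1+\mu_i)$. Then $c_t\le e^{1/2}<2$. We show by
backward induction that $G(Q)\le c_t\mu(Q)$ at depth $t$. For $t=d$ this is
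the inequality $e^x-1\le x(1+x)$ on $[0,1]$.

For $t<d$, let $G_1,G_2$ be the values of $G$ at the two halves of $Q$, with
the value $0$ for a half that is not retained. They are at most $2\mu_{t+1}$,
so $G_1G_2\le\mu_{t+1}(G_1+G_2)$. Hence
\[
G(Q)=\E(G_1+G_2+G_1G_2)\le(1+\mu_{t+1})c_{t+1}\mu(Q)=c_t\mu(Q).
\]
At the root this gives $G(\Omega)\le2\mu_0\le1/2$.
\end{proof}

\subsection{Logarithmic dimension}

We need bounded coefficients that satisfy many linear constraints and
otherwise behave like independent signs. Restricting Gaussian measure to a
convex body of this kind is familiar from discrepancy theory \cite{Gia}. We
use two facts about a centered Gaussian vector $Z$. Anderson's inequality
\cite{And} states that $\PP(Z+u\in K)\le\PP(Z\in K)$ for symmetric convex $K$.
\v Sid\'ak's inequality \cite{Sid} states that
$\PP(\max_i|Z_i|\le1)\ge\prod_i\PP(|Z_i|\le1)$.

\begin{lemma}\label{lem:signs}
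Let $W\subset\mathbb R^J$ be a subspace of dimension at least $J/2$, with
orthogonal projection $P_W$. Let $\sigma$ be a standard Gaussian vector of $W$
conditioned to lie in $[-1,1]^J$. Then
$\E e^{\ip u\sigma}\le e^{\|P_Wu\|^2/2}$ for all $u$, and
$\PP(\|\sigma\|_1\ge c_0J)\ge3/4$ with $c_0=10^{-5}$.
\end{lemma}

\begin{proof}
Let $Z$ be the unconditioned vector and $K$ the cube. Completing the square
gives $\E(e^{\ip uZ};Z\in K)=e^{\|P_Wu\|^2/2}\,\PP(Z+P_Wu\in K)$, and
Anderson's inequality gives the first claim. Each $Z_i$ has variance at most
$1$, so $\PP(Z\in K)\ge e^{-J/2}$ by \v Sid\'ak's inequality. Moreover
\[
\PP(\|Z\|_2^2\le c_0J)\le e^J\,\E e^{-\|Z\|_2^2/c_0}
\le e^J(2/c_0)^{-J/4}\le e^{-2J}.
\]
Thus $\PP(\|\sigma\|_2^2\le c_0J)\le e^{-3/2}<1/4$. Finally,
$\|\sigma\|_1\ge\|\sigma\|_2^2$ on the cube.
\end{proof}

\begin{lemma}\label{lem:many}
Let $D\ge0$ be an integer and $p\ge128(D+1)$. There is a $\tau$-hidden set
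$\G$ with $\tau=c\,2^D\log p$. Each $g\in\G$ has $\|g\|_1\ge c_0$ and is
constant on the cells of a binary partition with $16\cdot2^D$ cells.
\end{lemma}

\begin{proof}
\emph{Step 1: the random function.} For a set $S$ of coordinates let
$\chi_S(y)=\prod_{l\in S}(-1)^{\lfloor2y^l\rfloor}$. Choose $D$ disjoint
groups of $64$ coordinates. A \emph{tag} is a set of four coordinates outside
these groups. The number $M$ of tags satisfies $M\asymp p^4$.

Run the cutting process of depth $D$ that halves a box of depth $t-1$ along a
uniform coordinate of group $t$ and retains both halves. Call the resulting
tree $T$. Give its terminal boxes $B$ independent uniform tags $z_B$, and set
\[
h=\sum_B\sigma_B\one_B\chi_{z_B}.
\]
This function has integral zero and needs $16$ cells in each $B$.

It remains to choose $\sigma$. A box $Q$ of depth $D-d$ has \emph{height} $d$.
A terminal box below it is $Q\cap R$, where $R$ fixes the first binary digit
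of one coordinate in each of the last $d$ groups. Put $d_0=20\log(40M)$. Call
a set $S$ \emph{$d$-low} if $d\ge d_0$, $|S|\le d/12$, and $S$ consists of at
most one coordinate from each of the last $d$ groups. For every node $Q$ of
$T$, of height $d$ say, every $d$-low $S$ and every tag $z$, impose
\begin{equation}\label{eq:constraints}
\sum_{B=Q\cap R\in T,\ z_B=z}\sigma_B\ip{\one_R}{\chi_S}=0 .
\end{equation}
The number of $d$-low sets is at most
\[
\sum_{i\le d/12}\binom di64^i\le512^{d/12}(9/8)^d\le1.9^d.
\]
There are $2^{D-d}$ nodes of height $d$. So the number of constraints is at
most
\[
M2^D\sum_{d\ge d_0}0.95^d\le20M2^De^{-d_0/20}=2^{D-1}.
\]
Given $T$ and the tags, let $W$ be the solution space, and draw $\sigma$ as in
Lemma \ref{lem:signs}.

\emph{Step 2: the scores.} Fix a function $g$ with $|g|\le1$. Put
$m_g(B,z)=2^D\int_Bg\chi_z\in[-1,1]$ and $\lambda=\tau2^{-D}=c\log p$. Then
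$\tau\ip hg=\sum_B\sigma_Bu_B$ with $u_B=\lambda m_g(B,z_B)$. Use
$|\sigma_B|\le1$ for the terms with $|u_B|>1$, and Lemma \ref{lem:signs} for
the others. This gives
\[
\E(e^{\tau\ip hg}\mid T,\text{tags})\le\prod_Be^{\min(|u_B|,u_B^2)}
\le\prod_B\{1+\lambda^2e^\lambda m_g(B,z_B)^2\}.
\]
Averaging over the tags, we obtain $\E e^{\tau\ip hg}\le\E e^X$ for the scores
\[
x(B)=\frac{\lambda^2e^\lambda}M\sum_zm_g(B,z)^2 .
\]
Given that a box $Q$ of height $d$ is retained, each $Q\cap R$ is retained
with probability $64^{-d}$. Therefore
\[
\mu(Q)=\frac{\lambda^2e^\lambda}M\nu_g(Q),\qquad
\nu_g(Q)=64^{-d}\sum_R\sum_zm_g(Q\cap R,z)^2.
\]

Put $\Lambda=2\log(8\cdot128^DM)\lesssim p$. Let $\G$ consist of the possible
values $g$ of $h$ such that $\|g\|_1\ge c_0$ and
\begin{equation}\label{eq:good}
\nu_g(Q)\le\Lambda(40M)^{1/3}\quad\text{for every possible box }Q.
\end{equation}
This set is symmetric. For $g\in\G$ and $c\le1/2$,
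\[
\sum_t\mu_t\lesssim(D+1)\lambda^2e^\lambda\Lambda M^{-2/3}
\lesssim c^2p^{-1/6}(\log p)^2\lesssim c^2.
\]
For a small absolute $c$, Lemma \ref{lem:branch} gives
$\E e^{\tau\ip hg}\le3/2$.

\emph{Step 3: $\PP(h\in\G)\ge1/2$.} Condition on $T$ and the tags. Write
$\varphi_E=\one_E/\sqrt{|E|}$, and mark the boxes of $T$ with primes. For any
possible terminal box $B$, in $T$ or not,
\[
m_h(B,z)=\ip\sigma{a_{B,z}},\qquad
a_{B,z}=\big(\one\{z_{B'}=z\}\ip{\varphi_B}{\varphi_{B'}}\big)_{B'} .
\]
There are $128^DM$ pairs $(B,z)$. By Lemma \ref{lem:signs} and a union bound,
with probability at least $3/4$,
\begin{equation}\label{eq:union}
m_h(B,z)^2\le\Lambda\|P_Wa_{B,z}\|^2\quad\text{for all }B,z.
\end{equation}
Also $\|h\|_1=2^{-D}\|\sigma\|_1\ge c_0$ with probability at least $3/4$. So
it suffices to deduce \eqref{eq:good} for $g=h$ from \eqref{eq:union}.

Fix $Q$ of height $d$. Write $B=Q\cap R$ and $B'=Q'\cap R'$, where $Q'$ is the
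ancestor of $B'$ of height $d$. The first $D-d$ groups and the last $d$ groups
involve different coordinates, so
$\ip{\varphi_B}{\varphi_{B'}}=\ip{\varphi_Q}{\varphi_{Q'}}
\ip{\varphi_R}{\varphi_{R'}}$. Let $\Pi$ be the orthogonal projection that
removes the components $\chi_S$ with $S$ $d$-low. Replacing $\varphi_R$ by
$\Pi\varphi_R$ changes $a_{B,z}$ by a linear combination of the coefficient
vectors in \eqref{eq:constraints}, and these are orthogonal to $W$. Hence
\begin{equation}\label{eq:proj}
\sum_z\|P_Wa_{B,z}\|^2\le\sum_{Q'}\ip{\varphi_Q}{\varphi_{Q'}}^2
\sum_{R':\,Q'\cap R'\in T}\ip{\varphi_R}{\Pi\varphi_{R'}}^2 .
\end{equation}

Let $U(R)$ be the set of coordinates fixed by $R$. Then
$\varphi_{R'}=2^{-d/2}\sum_{S\subset U(R')}\pm\chi_S$. For each of the $64^d$
possible sets $U$, the $\varphi_R$ with $U(R)=U$ form an orthonormal basis of
the span of $\{\chi_S:S\subset U\}$. A given $S\subset U(R')$ lies in a
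fraction $64^{-|S|}$ of these sets $U$. Thus, for every $R'$,
\[
64^{-d}\sum_R\ip{\varphi_R}{\Pi\varphi_{R'}}^2=2^{-d}Z_d,
\]
where
\begin{align*}
Z_d&=(65/64)^d\le e^{d_0/64}\le(40M)^{1/3}&&\text{if }d<d_0,\\
Z_d&=\sum_{i>d/12}\binom di64^{-i}\le2^{-d/12}(33/32)^d\le1&&\text{if }d\ge d_0.
\end{align*}
Each $Q'$ has $2^d$ terminal descendants, and
$\sum_{Q'}\ip{\varphi_Q}{\varphi_{Q'}}^2\le1$ because the $Q'$ are disjoint.
So \eqref{eq:union} and \eqref{eq:proj} give $\nu_h(Q)\le\Lambda Z_d$, which
proves \eqref{eq:good}.
\end{proof}

\subsection{Small distances and low dimension}

The next two constructions retain only part of the cube. For integers
$0\le b\le d\le4b$ put
\[
\beta(t)=\min\{t,\ b-\lfloor(d-t)/4\rfloor\},\qquad0\le t\le d.
\]
This function rises from $0$ to $b$ in steps of $0$ or $1$. A \emph{thinned}
cutting process retains both halves at depth $t$ if $\beta(t)>\beta(t-1)$, and
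one uniformly chosen half otherwise. It retains $2^{\beta(t)}$ boxes of depth
$t$, so it makes at most $7\cdot2^b$ cuts. Its terminal boxes have total
volume $v=2^{b-d}$. For each $t$,
\begin{equation}\label{eq:beta}
\text{either}\quad t-2\beta(t)=-t\quad\text{or}\quad
t-2\beta(t)\le d-2b-(d-t)/2 .
\end{equation}

\begin{lemma}\label{lem:thin}
For all $p\ge1$ and $b\ge0$ there is a $\tau$-hidden set $\G$ with
$\tau=4^b\log(2p)/48$. Each $g\in\G$ takes values in $\{0,\pm1\}$, has
$\|g\|_1=2^{-b}$, and is constant on the cells of a binary partition with at
most $9\cdot2^b$ cells.
\end{lemma}

\begin{proof}
Run the thinned process with $d=2b$, always cutting the first coordinate.
Halve each retained terminal box along an independent uniform coordinate. Let
$h$ equal $1$ and $-1$ on the two halves, in an independent random order, and
let $h=0$ elsewhere. Let $\G$ be the set of all possible values of $h$.

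Fix $g\in\G$ and put $\lambda=\tau2^{-d}=\log(2p)/48$. A terminal box of $h$
contributes $\pm\lambda$ to $\tau\ip hg$ if $g$ uses the same box and the same
coordinate, and contributes $0$ otherwise. So $\E e^{\tau\ip hg}\le\E e^X$,
where the terminal boxes of $g$ have score
\[
x=(\cosh\lambda-1)/p\le\{(2p)^{1/48}-1\}/p\le1/24
\]
and all others have score $0$. A box $Q$ of depth $t$ contains at most
$2^{b-\beta(t)}$ terminal boxes of $g$. Given $Q$, each is retained with
probability $2^{b-\beta(t)-(d-t)}$. By \eqref{eq:beta},
$\mu_t\le x2^{t-2\beta(t)}\le x(2^{-t}+2^{-(d-t)/2})$. The sum over $t$ is at
most $6x\le1/4$, and Lemma \ref{lem:branch} applies.
\end{proof}

\begin{lemma}\label{lem:few}
Let $b\le d\le4b$ and $d\ge300p$. Put $v=2^{b-d}$ and $N=N_p(d+p)$. There is a
$\tau$-hidden set $\G$ with $\tau v=\min\{\sqrt N,2^b\}/250$. Each $g\in\G$
takes values in $\{0,\pm1\}$, has $v/2\le\|g\|_1\le v$, and is constant on the
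cells of a binary partition with at most $5\cdot2^{b+p}$ cells.
\end{lemma}

\begin{proof}
\emph{Step 1: the law of the cuts.} Let $L=d+p$. Give each $j$ with $|j|=L$
the probability $\pi(j)=2^{L-k(j)}/N$. Write down the nondecreasing word in
which the letter $l$ occurs $(j_l-1)_+$ times. It has length $L-k(j)\ge d$;
let $\omega(j)$ consist of its first $d$ letters. For a word $u$, let $\pi(u)$
be the probability that $\omega(j)$ begins with $u$.

Suppose that $u$ ends with the letter $m$. We claim that
\begin{equation}\label{eq:word}
\pi(u)\le100^{-(m-1)}.
\end{equation}
Put $w_q(\ell)=2^{-\ell}N_q(\ell)$, so that $\pi(j)=2^{-k(j)}/w_p(L)$. By
\eqref{eq:N}, $w_q(\ell)$ is nondecreasing in $\ell\ge1$. For $q<p$,
\[
w_{q+1}(L)\ge\sum_{k=1}^q\binom qk\binom{L-1}k2^{-k-1}\ge\frac d{2p}\,w_q(L).
\]
The word $u$ determines $(j_l-1)_+$ for $l<m$. The admissible values of each
such $j_l$ have total weight at most $1+1/2$. The remaining entries of $j$
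have a sum between $1$ and $L$. Therefore
$\pi(u)\le(3/2)^{m-1}w_{p-m+1}(L)/w_p(L)\le(3p/d)^{m-1}$, which gives
\eqref{eq:word}.

A nondecreasing word is determined by its increments, so \eqref{eq:word}
implies $\sum_{|u|=t}\sqrt{\pi(u)}\le(10/9)^t$. Call a word \emph{rare} if for
some $t\ge1$ its prefix of length $t$ has probability below $2^{-t/2}/3600$.
Then
\begin{equation}\label{eq:rare}
\pi\{j:\omega(j)\text{ is rare}\}
\le\frac1{60}\sum_{t\ge1}\Big(\frac{10}9\,2^{-1/4}\Big)^t\le\frac14.
\end{equation}

\emph{Step 2: the random function.} Run the thinned process as follows. If the
coordinates cut so far form the word $u$, cut coordinate $l$ with probability
$\pi(ul)/\pi(u)$. The words are nondecreasing, so a box $Q$ determines its
word $u(Q)$. Hence this is a cutting process, and each box is reached by only
one path.

In each retained terminal box $B$ whose word is not rare, draw $j$ from $\pi$
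conditioned on $\omega(j)=u(B)$. The supports of the $\psi\in H_j$ that lie in
$B$ tile $B$. On $B$, let $h$ be the sum of these $\psi$ with independent
random signs. Let $h=0$ elsewhere. Each terminal box needs at most $2^p$
cells, so $h$ needs at most $(7+2^p)2^b\le5\cdot2^{b+p}$.

Let $\G$ be the set of possible values of $h$ with $\|h\|_1\ge v/2$. The
expected fraction of terminal boxes with word $u$ is $\pi(u)$. So
\eqref{eq:rare} and Markov's inequality give $\PP(h\in\G)\ge1/2$.

\emph{Step 3: the scores.} Fix $g\in\G$. Let $\mathcal H(Q)$ be the set of
$\psi\in H_j$ supported in $Q$, where $j$ ranges over the vectors with $|j|=L$
and $\omega(j)$ beginning with $u(Q)$. For a terminal box $B$ and a choice of
$j$, the functions $\psi$ used in $B$ satisfy
$\sum_\psi\tau|\ip\psi g|\le\tau2^{-d}\le1$. Averaging over their signs gives
\[
\prod_\psi\cosh(\tau\ip\psi g)\le1+\tau^2\sum_\psi\ip\psi g^2
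=1+\frac{\tau^2}{N\pi(j)}\sum_\psi\hat g(\psi)^2 .
\]
Now average over $j$. We obtain $\E e^{\tau\ip hg}\le\E e^X$, with $x(B)=0$ if
$u(B)$ is rare, and otherwise
\[
x(B)=\frac{\tau^2}{N\pi(u(B))}\sum_{\psi\in\mathcal H(B)}\hat g(\psi)^2.
\]

Let $Q$ have depth $t$ and word $u$. If $u$ is rare, then $\mu(Q)=0$. Suppose
that it is not. Given $Q$, a possible terminal descendant $B$ is retained with
probability $2^{b-\beta(t)-(d-t)}\pi(u(B))/\pi(u)$. The sets $\mathcal H(B)$
are disjoint subsets of $\mathcal H(Q)$. If $g$ has a nonzero coefficient in
$\mathcal H(Q)$, then $Q$ was retained in the construction of $g$, because
paths are unique. In that case $\int_Qg^2\le2^{b-\beta(t)-d}$. So in all cases
$\sum_{\psi\in\mathcal H(Q)}\hat g(\psi)^2\le2^{b-\beta(t)-d}$, and
\[
\mu(Q)\le(\tau v)^2\,\frac{2^{t-2\beta(t)}}{N\pi(u)}.
\]
In the first case of \eqref{eq:beta} use $\pi(u)\ge2^{-t/2}/3600$. In the
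second use $N\pi(u)\ge N\min_j\pi(j)\ge2^d$. This gives
\[
\sum_t\mu_t\le(\tau v)^2\sum_{t=0}^d
\Big(\frac{3600}N2^{-t/2}+4^{-b}2^{-(d-t)/2}\Big)
\le\frac{4\cdot3601}{250^2}\le\frac14,
\]
and Lemma \ref{lem:branch} applies.
\end{proof}

\subsection{Two approximation classes}

Here a density in $\F_s$ with a few tall cells imitates a rougher density in
$\F_r$. Matching the moments of Poisson mixtures is a standard device
\cite{VV}. The imitation is the mechanism behind the lower bounds for tolerant
testing in \cite{CJKL}. We will use the following observation, which holds
because $1\in\Theta_1$:
\begin{equation}\label{eq:member}
f\in\Theta_J,\quad\rho(f,1)\le AJ^{-r},\quad\int f^2\le2
\qquad\Longrightarrow\qquad f\in\F_r.
\end{equation}

\begin{lemma}\label{lem:moments}
Fix $A>0$, $0<r<s$ and $\gamma>\gamma(r,s)$. For large $n$ there are a number
$t_n\ge n^{-\gamma}$, a prior on $\{f\in\F_s:\rho(f,1)\le t_n\}$ and a prior
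on $\{f\in\F_r:\rho(f,1)\ge2t_n\}$ with the following property. The total
variation distance between the two marginal laws of the sample tends to zero,
uniformly in $p$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $r,s,\gamma$. Put
$\alpha_0=2(s-r)/(4s+1)<1/2$, so that $\gamma(r,s)=r/(1+2r-\alpha_0)$. Choose
$\alpha\in(\alpha_0,1/2)$ and $\eta\in(0,1/2)$ with
$r/(1+2r-\alpha-\eta)<\gamma$, and an integer $K>1/\eta$. Let $I$ be the least
power of two with $I^{1+2r-\alpha-\eta}\ge n$. Let $v$ be the largest power of
two not exceeding $I^{-2r}/\log I$. Put $R=I^\alpha$ and $t_n=\sqrt{v/20}$.
Then $t_n\ge n^{-\gamma}$ for large $n$.

On the $K+2$ points $0,1,2,R,2R,\dots,(K-1)R$, let $w(x)$ be proportional to
$\prod_{y\ne x}(x-y)^{-1}$, with $w(1)=-1/2$. These are the weights of a
divided difference, so $w$ annihilates polynomials of degree at most $K$. The
formula gives $w(0)\to1/4$, $w(2)\to1/4$ and $w(iR)=O(R^{-2})$. The positive
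and negative parts of $w$ have equal mass, which tends to $1/2$. Add the same
atom at $1$ to both, to obtain probability measures $\nu_1$ and $\nu_0$ with
$\nu_1-\nu_0=w$.

Divide $\{y:y^1<v\}$ into $I$ equal slabs along the first coordinate. Let $g$
take independent values with law $\nu_i$ on the slabs, and the value $1$
elsewhere. Put $f=g/\int g$. With probability tending to one, at most $CI/R^2$
slabs have a value above $2$, and under $\nu_1$ at least $I/5$ slabs have the
value $0$. The two priors are the laws of $f$ conditioned on these events.

On these events $\int g\to1$, $\int f^2\to1$ and
$\rho^2(f,1)\le\|f-1\|_1\le2\|g-1\|_1$. Under $\nu_1$ we have
$f\in\Theta_{2I}$ and $v/5\le\rho^2(f,1)\le Cv=o(I^{-2r})$. So $f\in\F_r$ by
\eqref{eq:member}, and $\rho(f,1)\ge2t_n$. Under $\nu_0$, all slabs except the
tall ones have the value $1$. Hence $\rho^2(f,1)\le Cv/R\le t_n^2$, and
$f\in\Theta_J$ with $J\le CIR^{-2}\log I$. Since
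\[
\rho(f,1)J^s\le CI^{s-r-\alpha(4s+1)/2}(\log I)^s\to0,
\]
we get $f\in\F_s$.

To compare the samples, first observe a Poisson process of intensity $2ng$,
without the conditioning. Its law depends on $i$ only through the counts in
the slabs. These are independent Poisson mixtures, and all their Poisson means
are at most $\xi=2nvKR/I\le2KI^{-\eta}$. Expand the Poisson probabilities in
powers of the mean. The terms of degree at most $K$ agree under $\nu_0$ and
$\nu_1$. So the two laws of one count are at $L_1$ distance at most
$2\sum_{m>K}(2\xi)^m/m!$, and the two laws of the process are at distance
$O(I\xi^{K+1})=o(1)$. The conditioning changes this by $o(1)$. After it, the
process has at least $n$ points with probability tending to one, and $n$ of
them chosen at random form a sample from $f$.
\end{proof}

\section{Proofs of Theorems \ref{thm:high}--\ref{thm:conf}}\label{sec:proofs}

It remains to choose the parameters. Take $\epsilon_0=c_0/4$. If $|g|\le1$,
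$\int g=0$ and $0<a\le1/2$, then
\begin{equation}\label{eq:hell}
a^2\|g\|_2^2/5\le\rho^2(1+ag,1)\le a^2\|g\|_2^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:high}]
For the upper bounds, take $\tilde f$ from Lemma \ref{lem:est} and reject if
$\rho(\tilde f,1)\ge\epsilon/2$. Markov's inequality gives
$n_\rho\lesssim I\log(2p)/\epsilon^2$. Also
$n_1(I,p,\epsilon)\le n_\rho(I,p,\epsilon/2)$.

For the lower bound in (a), use Lemma \ref{lem:many} with
$D=\lfloor\log_2I\rfloor-4$, and take $a=2\epsilon/c_0$. The densities
$f=1+ag$ lie in $\Theta_I$. They satisfy $\|f-1\|_1\ge2\epsilon$, hence
$\rho(f,1)\ge\epsilon$. By Lemma \ref{lem:chi}, detecting them requires
$n>\tau/a^2\asymp I\log p/\epsilon^2$.

For (b), use Lemma \ref{lem:thin} with $I/40<2^b\le I/20$, and take
$a^2=5\epsilon^22^b\le1/4$. Then $\rho(f,1)\ge\epsilon$ by \eqref{eq:hell},
and $\tau/a^2\asymp I\log(2p)/\epsilon^2$.
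\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
All levels used below are at least $9p$. By \eqref{eq:growth}, changing such a
level by a bounded amount changes $N_p$ by a bounded factor. The upper bounds
now follow from Lemma \ref{lem:tests} and the test in the preceding proof. The
bound $I^{0.8}$ follows from $N_p(L)\le3^L2^p$.

For the lower bounds use Lemma \ref{lem:few} with
$b=\lfloor\log_2I\rfloor-3-p$. Then $b\ge300p$ and $5\cdot2^{b+p}\le I$.

In (a), take $d=b$ and $a=2\epsilon$. Then $v=1$ and $\|f-1\|_1\ge\epsilon$.
By \eqref{eq:growth}, $N_p(b+p)\le3^b6^p\le4^b$. So Lemma \ref{lem:chi} gives
$n_1\gtrsim\sqrt{N_p(b+p)}/\epsilon^2$.

In (b), take $a=1/2$, and choose $d\ge b$ with
$40\epsilon^2\le v<80\epsilon^2$. Since $\epsilon^2\ge1/I$, we have
$d-b\le\log_2I\le3b$. By \eqref{eq:hell}, $\rho^2(f,1)\ge v/40\ge\epsilon^2$.
Finally, $d+p=\log_2(I/\epsilon^2)+O(1)$ and $2^b\asymp2^{-p}I$. Lemma
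\ref{lem:chi} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
By \eqref{eq:hell}, the alternatives used above for $n_\rho$ all satisfy
$\rho(f,1)\le C_1\epsilon$ with an absolute $C_1$. They also have
$\int f^2\le5/4$. Put $\epsilon=\min(1,A/C_1)I^{-r}$. By \eqref{eq:member},
these alternatives belong to $\F_r$. From here on, constants may depend on $r$
and $A$, and in (b) also on $p$.

(a) Take $I=\lceil C\{n/\log(2p)\}^{1/(2r+1)}\rceil$, which tends to infinity
and is eventually at most $n$. If $r\ge1/2$, then $\epsilon^2\le1/I$. If
$p\ge128\log_2n$, then $p\ge128\log_2I$. In either case the alternatives of
Theorem \ref{thm:high} are not detectable when $C$ is large, so
$\delta_n(r)\ge\epsilon$. An estimator with maximal risk at most $\delta/12$
yields, by Markov's inequality, a test at distance $\delta$. So $\delta_n(r)$
is at most $12$ times the minimax risk. By Lemma \ref{lem:est}, that risk is
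at most a constant times $I^{-r}$.

(b) Here $\epsilon^2\ge1/I$ for large $I$, and
$\sqrt N\asymp I^{r+1/2}(\log I)^{(p-1)/2}=o(I)$. So the alternatives of
Theorem \ref{thm:low}(b) are not detectable unless
\begin{equation}\label{eq:need}
n\gtrsim\epsilon^{-3-1/(2r)}\{\log(1/\epsilon)\}^{(p-1)/2}.
\end{equation}
Conversely, given a small $\epsilon$, apply Lemma \ref{lem:tests}(a) with
$I=\lceil(5A/\epsilon)^{1/r}\rceil$. It shows that \eqref{eq:need}, with a
large constant, suffices to detect $\{f\in\F_r:\rho(f,1)\ge\epsilon\}$.
Solving for $\epsilon$ gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
We use the usual passage from confidence sets to tests \cite{RV}.

(a) We may assume $\delta_n(r)>0$. Reject if $\mathcal C_n$ contains a density
at distance at least $\delta_n(r)/2$ from $1$. Against the members of $\F_r$
at such a distance, this test errs with probability at most $0.1$. They are
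not detectable, so under the uniform density it rejects with probability more
than $1/3-0.1$. Also $\PP_1(1\in\mathcal C_n)\ge0.9$. Both events occur with
probability at least $1/3-0.2>1/8$.

(b) Take the priors of Lemma \ref{lem:moments}. Under the second,
$\mathcal C_n$ contains a density at distance at least $2t_n$ from $1$ with
probability at least $0.9$. Under the first, the same event therefore has
probability at least $0.9-o(1)$. Since $\F_s\subset\F_r$, the set also
contains the true density with probability at least $0.9$, and that density is
within $t_n$ of $1$. So $\operatorname{diam}\mathcal C_n\ge t_n$ with
probability at least $0.8-o(1)$, on average over a prior on $\F_s$. The
supremum over $\F_s$ is at least this average.
\end{proof}

\end{document}
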